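# Fixed-Shape QKANs with Frozen Geometric Weights: The Optimal Rate $r^{-2s/d}$ on Hölder Classes and Polylogarithmically Many Repetitions for Analytic Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum-inspired Kolmogorov–Arnold networks (QKANs) place a single-qubit data re-uploading circuit on every edge. With weights $1,2,\dots,2^{r-1}$, an edge reaches exponentially many frequencies. Its Fourier coefficients are coupled, however, and the accuracy that such networks actually attain was left open.

We study this question in the uniform norm on $[0,1]^d$. We use one fixed shape, of constant depth and width $O(d^2)$, with the weights frozen at these values and no classical parameters. On the unit Hölder ball of smoothness $s$, the worst-case error is $\Theta(r^{-2s/d})$, and no fixed shape with weights at most $2^r$ has a better rate. The saving over fixed-shape Fourier KANs with polynomially bounded parameters is therefore at least nearly quadratic, but $O(\log(1/\varepsilon))$ repetitions do not suffice for error $\varepsilon$.

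For analytic targets the saving can be exponential. Every analytic function with values in $[-1,1]$ needs only $\mathrm{polylog}(1/\varepsilon)$ repetitions. For an explicit one, spline KANs and polynomially bounded Fourier KANs of any fixed shape need $\varepsilon^{-c}$ parameters.

Both upper bounds follow from one realization theorem, which turns a fixed QKAN into a shallow Boolean circuit with a few accesses to a memory of order $r^2$ bits. These are existence results for exact expectation values and angles of $O(r)$ bits.

## 1 Introduction

A Kolmogorov–Arnold network (KAN) has learnable univariate functions on its edges and sums at its nodes (Liu et al., 2024). Its accuracy is usually improved by refining the edges while the graph stays fixed. Jiang et al. (2025) introduced QKANs, whose edges are single-qubit data re-uploading circuits (Pérez-Salinas et al., 2020). They call these edges DARUANs. The refinement parameter is the number $r$ of repetitions.

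The argument for the efficiency of QKANs is spectral. The encoding gates determine which frequencies are available (Schuld et al., 2021), and exponentially growing weights give exponentially many (Shin et al., 2023). For $w_\ell=2^{\ell-1}$, Jiang et al. show that the span of the available frequencies approximates periodic $C^{k+1}$ functions within $\varepsilon$ once $r$ is of order $\log(1/\varepsilon)$. They point out that this is a capacity statement: a bound for circuits would need an argument that realizes the coefficients. An edge has $2^{r+1}-1$ coefficients and only $O(r)$ angles.

We give such an argument for the network as a whole, keeping exactly the geometric weights. A constant number of layers can round a real number, evaluate a shallow Boolean circuit, and fetch an entry from a table of order $r^2$ bits. This has two consequences for uniform approximation at a fixed, sufficiently large shape.

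1. On the unit Hölder ball, $\Theta(\varepsilon^{-d/(2s)})$ repetitions are necessary and sufficient. This is the square root of the metric entropy.
2. Every analytic target with values in $[-1,1]$ needs only $\mathrm{polylog}(1/\varepsilon)$ repetitions. No smooth KAN representation is assumed. For some such targets, fixed-shape spline KANs converge only algebraically, as do Fourier KANs and QKANs with polynomially bounded parameters.

Earlier approximation results for re-uploading circuits allow free weights or repeated use of one weight. One qubit is universal with trainable weights (Pérez-Salinas et al., 2021), and these can be replaced by repeated fixed uploads (Pérez-Salinas et al., 2024; Liu and Pira, 2026). Yu et al. (2024) obtain the rate $P^{-s/d}$, up to logarithms and outside a small exceptional region, with multi-qubit circuits of $P$ parameters. In our setting each weight occurs once per edge, in a prescribed order.

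The exponent $2s/d$ is known for ReLU networks whose depth grows with the accuracy (Yarotsky, 2018; Yarotsky and Zhevnerchuk, 2020). There it comes from bit extraction (Bartlett et al., 1998). Faster rates are possible if a periodic activation is combined with a non-smooth one and the precision of the weights is unrestricted (Yarotsky and Zhevnerchuk, 2020; Yarotsky, 2021). Here the number of nodes is fixed, every edge is a trigonometric polynomial bounded by one, and the parameter space is compact.

## 2 Results

### 2.1 Geometric QKANs and evaluators

A DARUAN with $r$ repetitions is a function
$$
\phi(x)=\langle0|U(x)^\dagger\sigma_zU(x)|0\rangle,\qquad
U(x)=W^{(r+1)}S(w_rx)W^{(r)}\cdots S(w_1x)W^{(1)},
$$
where $S(\theta)=e^{-i\theta\sigma_z/2}$ and $W^{(\ell)}\in SU(2)$. We call it a *geometric edge* if $w_\ell=2^{\ell-1}$ for all $\ell$.

A *geometric QKAN* of shape $[d,n_1,\dots,n_{L-1},1]$ computes
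$$
x_{l+1,j}=\sum_i\phi_{l,j,i}(x_{l,i}),
$$
where every $\phi_{l,j,i}$ is a geometric edge with $r$ repetitions. It has no base activation and no output weights. At a fixed shape it has $\Theta(r)$ parameters.

We describe targets by a version of the cell-probe model (Yao, 1981). Let $n\ge2$, and call an integer in $[0,2^n)$ a *word*. An *evaluator* with $t$ probes, depth $D$ and memory $H$ consists of:

- a table of $K\le2^n$ words, where $H=Kn$;
- $t+1$ Boolean circuits of depth at most $D$, built from NOT gates and fan-in-two AND and OR gates.

Its input $u$ is a list of $d$ words. Each of the first $t$ circuits reads $u$ and the words fetched so far, and outputs the address of the next table entry to fetch. The last circuit reads $u$ and all fetched words and outputs a word $v$. The value of the evaluator is $\mathcal E(u)=2^{1-n}v-1$.

For $\Omega\subseteq[0,1]^d$, we say that $\mathcal E$ *evaluates $f:\Omega\to\mathbb R$ within $\varepsilon$* if
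$$
|\mathcal E(u)-f(x)|\le\varepsilon\quad\text{whenever }x\in\Omega\text{ and }\|x-2^{-n}u\|_\infty\le2^{1-n}.
$$

### 2.2 Theoretical analysis of geometric QKANs

**Theorem 2.1 (Realization with frozen geometric weights).** *For every $t\ge0$ there is a constant $C$ with the following property. For every $d$ there is a shape $\mathfrak S_{d,t}$ with at most $C$ layers and width at most $Cd^2$. If $f:\Omega\to\mathbb R$ is evaluated within $\varepsilon$ with $t$ probes, word length $n$, depth $D$ and memory $H$, then for every*
$$
r\ge C\sqrt H+(dn2^D)^C
$$
*some geometric QKAN $g$ of shape $\mathfrak S_{d,t}$ with $r$ repetitions satisfies*
$$
\sup_{\Omega}|f-g|\le\varepsilon+2^{-n}.
$$

Appendices A.1–A.3 contain the proof.

**Remark 2.1 (Interpretation of Theorem 2.1).** The shape does not depend on the target or the accuracy. The square root arises because a frequency of order $2^r$ resolves order $r$ bits of each of order $r$ angles. Some hypothesis of small Boolean depth is unavoidable. Multiplying the rotations of each edge along a binary tree evaluates any such network to $n$ bits in depth $O(\log^2(dnr))$.

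For $s>0$, put $k=\lceil s\rceil-1$. Let $\mathcal H^s_d$ be the set of functions on $[0,1]^d$ whose partial derivatives of order at most $k$ are bounded by one, and whose derivatives of order $k$ are $(s-k)$-Hölder with constant one.

The lower bounds allow a larger family of edges. For $\Lambda\ge2$, an *$(r,\Lambda)$-edge* has one of the forms
$$
w_b\,\mathrm{silu}(x)+w_d\,\phi(x)
\qquad\text{or}\qquad
w_b\,\mathrm{silu}(x)+\sum_{\ell=1}^ra_\ell\sin(w_\ell x+b_\ell).
$$
Here $\phi$ is any DARUAN with $r$ repetitions, and all of $|w_b|,|w_d|,|w_\ell|,|a_\ell|$ are at most $\Lambda$. The first form is the trainable edge of Jiang et al., and the second is a Fourier edge.

**Theorem 2.2 (Optimal rate on Hölder classes).** *Fix $d\ge1$ and $s>0$.*

*(a)* **Upper bound.** *For every $f\in\mathcal H^s_d$ and $r\ge1$, some geometric QKAN $g$ of shape $\mathfrak S_{d,2}$ with $r$ repetitions satisfies*
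$$
\|f-g\|_\infty\le C_{d,s}\,r^{-2s/d}.
$$

*(b)* **Lower bound.** *For every shape there is $c>0$ such that, for all $r\ge1$ and $\Lambda\ge2$, the networks $g$ of that shape with $(r,\Lambda)$-edges satisfy*
$$
\sup_{f\in\mathcal H^s_d}\ \inf_g\|f-g\|_\infty\ge c\,\bigl(r\log(r\Lambda)\bigr)^{-s/d}.
$$
*In particular, the rate in (a) is optimal among all fixed shapes with $(r,2^r)$-edges.*

**Corollary 2.3 (Targets with a smooth KAN representation).** *Suppose $f:[0,1]^d\to\mathbb R$ is the output of a KAN with edge functions in $C^{k+1}(\mathbb R)$. Then geometric QKANs of a fixed shape, depending on that KAN, approximate $f$ uniformly with error $O(r^{-2(k+1)})$.*

Both statements are proved in Appendix A.4.

**Remark 2.2 (Relation to the capacity comparison).** Take $d=1$ and $s=k+1$. The span of the available frequencies gives the benchmark $2^{-r(k+1)}$, while the best rate for fixed-shape networks with these weights is $r^{-2(k+1)}$. For unweighted QKANs and Fourier KANs with $\Lambda=r^{O(1)}$, the worst-case error is at least of order $(r\log r)^{-(k+1)}$. Training the weights within $[-2^r,2^r]$ does not improve the rate that the frozen weights already attain.

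Say that an analytic function *satisfies no algebraic differential equation* if it and all its partial derivatives are algebraically independent over $\mathbb Q$. By a theorem of Ostrowski (1920), an example is the polylogarithm
$$
f(x_1,x_2)=\sum_{j\ge1}\frac{(x_1/2)^j}{j^{x_2}},\qquad(x_1,x_2)\in[0,1]^2. \tag{2.1}
$$
Any analytic function with algebraically independent Taylor coefficients at some point is another.

**Theorem 2.4 (Exponential parameter reduction for analytic targets at fixed shape).**

*(a)* **Geometric QKANs.** *Let $f:[0,1]^d\to[-1,1]$ be real analytic in a neighborhood of the cube. For every $\varepsilon\in(0,1)$, a geometric QKAN of shape $\mathfrak S_{d,2}$ approximates $f$ uniformly within $\varepsilon$ using*
$$
r\le C_f\bigl(\log_2(2/\varepsilon)\bigr)^{C_f}
$$
*repetitions.*

*(b)* **Comparison models.** *Let $f$ be real analytic near $[0,1]^2$ and satisfy no algebraic differential equation. For every shape there are $c,A>0$ such that, for all $K\ge2$, a network $g$ of that shape has*
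$$
\|f-g\|_\infty\ge cK^{-A}
$$
*in each of the following cases:*

- *(i) every edge is piecewise polynomial, with at most $K$ pieces of degree at most $K$, and arbitrary real knots and coefficients;*
- *(ii) every edge is an $(r,\Lambda)$-edge with $r,\Lambda\le K$.*

See Appendix A.5 for the proof.

**Remark 2.3 (Scope of Theorem 2.4).** Case (i) covers spline and Chebyshev KANs without a base activation. Case (ii) shows that the large spectrum is necessary. Although (2.1) is analytic, a fixed-shape QKAN that approximates it with polylogarithmic $r$ needs $\Lambda\ge\varepsilon^{-\Omega(1)}$. The comparison is between ways of refining a fixed graph. Classical networks whose graph grows with the accuracy can approximate analytic functions efficiently.

## 3 Discussion

At the shape $\mathfrak S_{d,2}$, geometric weights double the Fourier exponent on Hölder classes, and entropy prevents any further gain. For analytic functions of several variables the entropy is small. There the obstruction for classical edges is differential: smooth superpositions of a fixed shape all satisfy a common equation. Exponentially high frequencies let a network stay uniformly close to the target while its derivatives stay far from the target's.

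Jiang et al. also ask whether the advantage of QKANs comes from the placement of frequencies or from the $SU(2)$ coupling. Our construction uses the two separately. The memory uses only small rotations, where an edge behaves like a Fourier sum with geometric frequencies. Products of large non-commuting rotations enter only in the evaluation of Boolean circuits.

There is a conditional reason to expect that the coupling matters. Theorem 2.1 with $\Omega=\{0,1\}^d$ shows that geometric QKANs of bounded depth and polynomial size compute every function in non-uniform $\mathsf{NC}^1$. A bounded-depth Fourier KAN with polynomially many parameters of magnitude $2^{\mathrm{poly}(d)}$ can be evaluated in non-uniform $\mathsf{TC}^0$, since iterated sums and products can (Hesse et al., 2002). Unless these classes coincide, such Fourier KANs cannot match geometric QKANs with polynomial overhead, whatever their frequencies.

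Several ingredients are known:

- The evaluation of formulas by rotations is the one-qubit form of Barrington's theorem (Barrington, 1989; Ablayev et al., 2002; Cosentino et al., 2013).
- Storing data in the digits of one number underlies both bit extraction and the Kolmogorov–Arnold construction of Schmidt-Hieber (2021).
- Shifted grids go back to Kolmogorov's proof of the superposition theorem.
- The two-level table for Hölder functions follows the idea of local coding (Lupanov, 1965).
- The count of derivatives in Theorem 2.4(b) is the classical argument of Hilbert and Ostrowski.

The new step is to obtain rounding, circuit evaluation and random access from a bounded number of layers in which each edge uses each geometric weight once.

The results have limits. The constant depth is not optimized, and the upper bounds do not cover the shallow shapes used in experiments. Angles of $O(r)$ bits suffice, so the saving in Theorem 2.2 is in parameters and not in bits. In Theorem 2.4(a), the total number of bits is also polylogarithmic. Hidden nodes carry exponentially small signals, so the constructions apply to classical simulation and give no efficient finite-shot procedure. We do not treat training, approximation of derivatives, or lower bounds for unbounded weights.

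## 4 Methods

### 4.1 Rotation form of an edge

Let $X(\theta),Y(\theta),Z(\theta)$ be the rotations of $\mathbb R^3$ about the axes $e_1,e_2,e_3$. On the Bloch sphere, the geometric edges are exactly the functions
$$
\phi(x)=e_3^{\top}O_rZ(2^{r-1}x)\cdots O_1Z(x)O_0e_3,\qquad O_\ell\in SO(3).
$$
They are bounded by one and are $2^r$-Lipschitz. Either copy of $e_3$ may be replaced by any unit vector, and constant phases may be added to the uploads.

### 4.2 Programs

A *program* is a directed acyclic graph with real inputs, one output, and three types of gate:

- an affine gate $c_0+\sum_ic_iv_i$;
- a square gate $v\mapsto v^2/4$;
- a circuit gate $v\mapsto\sin\phi(v)$, where $\phi$ is a geometric edge.

Products are available because $vw=(v+w)^2/4-(v-w)^2/4$. The *skeleton* of a program is its graph together with the gate types.

For an integer $B\ge16$, a program has *scale $B$* if $\sum_{i\ge0}|c_i|\le2^B$ in each affine gate and each circuit gate has at most $B$ repetitions. Consider a program of bounded depth and scale $B$, on inputs of magnitude at most $2^B$. By induction on the depth, its gate values and its Lipschitz constant in the maximum norm are at most $2^{O(B)}$.

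A map defined on a subset of $[-2^B,2^B]^m$ is *computable at scale $B$* if, for every $B'\ge B$, a program of scale $O(B')$ approximates it on that subset within $2^{-B'}$. When we say this of a family of maps, the skeleton and the implied constant must be the same for all members and all $B'$.

We use two rules throughout.

**Composition.** If $g_1,\dots,g_m$ and $h$ are computable at scale $B$, and $(g_1,\dots,g_m)$ maps into the domain of $h$, then so is $h(g_1,\dots,g_m)$. First choose the program for $h$ with error $2^{-B'-1}$. Its Lipschitz constant is $2^{O(B')}$, so programs for the $g_i$ with error $2^{-O(B')}$ suffice. The constants do not depend on $m$.

**Approximation.** Suppose that for every $B'\ge B$ the map $g$ is within $2^{-B'-1}$ of a map computable at scale $O(B')$, with a common skeleton. Then $g$ is computable at scale $B$.

### 4.3 Results used

**(F1)** The logarithm of the $\delta$-covering number of $\mathcal H^s_d$ in the uniform norm is $\Theta(\delta^{-d/s})$ as $\delta\to0$ (Kolmogorov and Tikhomirov, 1959).

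**(F2)** Sums and products of $n$ integers of $n$ bits, and comparisons of such integers, have Boolean circuits of depth $O(\log n)$ (Beame et al., 1986).

**(F3)** Jackson's theorem: a $1$-periodic $L$-Lipschitz function is within $O(L/k)$ of a trigonometric polynomial of degree $k$.

**(F4)** Markov's inequality: a polynomial $p$ of degree $k$ satisfies $\|p'\|_\infty\le2k^2h^{-1}\|p\|_\infty$ on an interval of length $h$.

We write $\lfloor v\rceil$ for the integer nearest to $v$, and $A_k$ for the Taylor polynomial of $\arcsin$ of degree $k$. The Taylor coefficients lie in $[0,1]$, so for $|z|<1$,
$$
|A_k(z)|\le|\arcsin z|,\qquad|A_k(z)-\arcsin z|\le\frac{|z|^{k+1}}{1-|z|}. \tag{4.1}
$$

## Appendix A: Supplementary Proofs

### A.1 From programs to geometric QKANs

**Lemma A.1 (Skipping uploads).** *If $0\le k_1<\dots<k_T<r$ and $O_0,\dots,O_T\in SO(3)$, then*
$$
e_3^\top O_TZ(2^{k_T}x)\cdots O_1Z(2^{k_1}x)O_0e_3
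$$
*is a geometric edge with $r$ repetitions.*

*Proof.* Let the uploads of weight below $2^{k_1}$ act directly on $e_3$, which they fix. Put $k_{T+1}=r$, and consider the block of weights $2^{k_j},\dots,2^{k_{j+1}-1}$. Since $X(\pi)Z(\theta)X(\pi)=Z(-\theta)$, we can reverse the sign of every upload in the block except the last. The total weight of the block is then
$$
2^{k_{j+1}-1}-\sum_{\ell=k_j}^{k_{j+1}-2}2^\ell=2^{k_j}.\qquad\blacksquare
$$

In particular, the set of geometric edges grows with $r$. The case $T=1$ gives
$$
\cos\alpha\cos\beta+\sin\alpha\sin\beta\cos(2^kx+b)
$$
for all $\alpha,\beta,b$ and $0\le k<r$. So the constants in $[-1,1]$, the functions $a\sin(2^kx+b)$ with $|a|\le1$, and $(1-\cos2^kx)/2$ are geometric edges.

**Lemma A.2 (Compilation).** *Let $P$ be a program with $d$ inputs, $G$ gates, bounded depth and scale $B$. A geometric QKAN with $O(B)$ repetitions approximates*
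$$
2\sin P\bigl(\sin(x_1-\tfrac12),\dots,\sin(x_d-\tfrac12)\bigr)
$$
*within $2^{-B}$ on $[0,1]^d$. Its shape depends only on the skeleton, and has bounded depth and width $O(G+d)$.*

*Proof.* Let $\eta=2^{-\kappa}$, where $\kappa\ge B$ is an even integer chosen below. We represent a program value $v$ by a node value close to $\eta v$. The first layer computes $\eta\sin(x_p-\frac12)$ exactly. The gates are implemented as follows.

- *Affine gate.* Use the edges $y\mapsto c_i2^{-B}\sin(2^By)$, and a constant edge $\eta c_0$ from a spare node. At $y=\eta v$, the $i$-th edge divided by $\eta$ is within $|c_i|4^B\eta^2|v|^3$ of $c_iv$.
- *Square gate.* Use $y\mapsto(1-\cos2^{\kappa/2}y)/2$. At $y=\eta v$, its value divided by $\eta$ is within $\eta v^4$ of $v^2/4$.
- *Circuit gate.* Use $y\mapsto\phi(2^\kappa y)$ followed by $y\mapsto\eta\sin y$. The first map is a geometric edge with $\kappa+B$ repetitions by Lemma A.1. There is no error.

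Carry values across layers by identity affine gates, and set all unused edges to zero.

All exact gate values are at most $2^{O(B)}$. Within distance one of them, each gate is $2^{O(B)}$-Lipschitz and is implemented with error at most $\eta2^{O(B)}$. By induction over the boundedly many layers, each representing node divided by $\eta$ is within $\eta2^{O(B)}$ of its program value. A sufficiently large $\kappa=O(B)$ makes this less than $2^{-B-1}$.

Finally, make two copies of the output node and join each to a final node by the edge $y\mapsto\sin(2^\kappa y)$. ∎

### A.2 Rounding, Boolean circuits and memory

All skeletons and constants in this subsection are absolute.

**Lemma A.3 (Analytic subroutines).** *The following maps are computable at scale $B$:*

*(a) lacunary sums $\sum_{k=1}^Ba_k\cos(2^kv+b_k)$ with $|a_k|\le2^B$, on $|v|\le2^B$;*

*(b) polynomials of degree at most $\sqrt B$ with coefficients at most $2^B$ in magnitude, on $[-1,1]$;*

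*(c) $v\mapsto\lfloor v\rceil$, on the set where $|v|\le2^B$ and $\operatorname{dist}(v,\mathbb Z)\le\frac12-B^{-1/2}$.*

*Proof.* Fix $B'\ge B$.

(a) Consider the geometric edge
$$
\phi_\mu(v)=e_3^\top Y(-\mu a_B)Z(2^{B-1}v+\beta_B)\cdots Y(-\mu a_1)Z(v+\beta_1)e_1 .
$$
It vanishes at $\mu=0$. Choose the phases so that $\beta_1+\dots+\beta_k=b_k$. Its derivative in $\mu$ at $0$ is then
$$
L(v)=\sum_ka_k\cos\bigl((2^k-1)v+b_k\bigr).
$$
Its first and second derivatives in $\mu$ are bounded by $a$ and $a^2$, where $a=\sum|a_k|\le4^B$. For $\mu=2^{-5B'}$ it follows that
$$
|\mu^{-1}\sin\phi_\mu-L|\le\mu a^2\le2^{-B'}.
$$
So sums of the form $L$ are computable. They include $\cos v$ and $\sin v$. By the addition formula, the sum in (a) equals $L_1(v)\cos v+L_2(v)\sin v$ for two sums $L_1,L_2$ of this form.

(b) Put $M=\lceil4\sqrt{B'}\rceil$, $\rho=2^{-M}$, and $\lambda_j=2^{j-2M}$ for $0\le j\le M$. Let $\ell_j$ be the Lagrange basis polynomials for these nodes. The nodes lie in $(0,\rho]$ and are at least $2^{-2M}$ apart, so the coefficients of $\ell_j$ are at most $2^{2M^2+M}$ in magnitude.

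For $|v|\le1$ and complex $\lambda$ with $|\lambda|=\rho$, the Hermite–Genocchi formula for the interpolation error gives
$$
\Bigl|e^{i\lambda v}-\sum_je^{i\lambda_jv}\ell_j(\lambda)\Bigr|\le\frac{e^\rho(2\rho)^{M+1}}{(M+1)!}\le4\rho^{M+1}.
$$
Apply Cauchy's estimate to the coefficient of $\lambda^k$, where $k\le\sqrt B\le M/2$. It shows that $(iv)^k/k!$ is within $4\cdot2^{-M^2/2}$ of a combination of the $e^{i\lambda_jv}$ with coefficients at most $2^{2M^2+M}$.

Sum over $k$ and take real parts. The given polynomial is then within $2^{3B-M^2/2}\le2^{-B'-1}$ of a lacunary sum in the variable $2^{-2M-1}v$. This sum has $M+1$ terms and coefficients $2^{O(B')}$, so (a) applies.

(c) On the stated set, $v-\lfloor v\rceil$ agrees with a $1$-periodic $\sqrt B$-Lipschitz function. By (F3), it is within $1/20$ of a trigonometric polynomial $\sigma$ of degree $O(\sqrt B)$. Using Chebyshev polynomials, write
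$$
\sigma(v)=P(\cos2\pi v)+\sin(2\pi v)\,Q(\cos2\pi v)
$$
with coefficients $2^{O(\sqrt B)}$. By (a) and (b), $v-\sigma(v)$ is computable, and it lies within $1/20$ of $\lfloor v\rceil$.

Now let $k=\lceil\sqrt{B'+1}\rceil$ and
$$
\Gamma(v)=v-\frac{A_k(\sin2\pi v)}{2\pi}.
$$
This map is computable at scale $O(B')$. If $j$ is an integer and $2\pi|v-j|\le\frac12$, then (4.1) gives
$$
2\pi|\Gamma(v)-j|\le(2\pi|v-j|)^k.
$$
Hence $\Gamma(\Gamma(v-\sigma(v)))$ is within $2^{-k^2}\le2^{-B'-1}$ of $\lfloor v\rceil$. ∎

**Lemma A.4 (Boolean circuits).** *Let $N\ge2$, and let $F$ map $\{0,\dots,2^N-1\}$ to itself. Suppose each bit of $F(u)$ is computed from the bits of $u$ in depth $D$. Then $F$ is computable at scale $(N2^D)^{O(1)}$.*

*Proof.* We use one lacunary sum to lay out the inputs of a product of rotations in the digits of a number. A geometric edge then reads those digits in order.

*Step 1: residues.* For each of the first $N$ primes $p$ and each $0\le a<p$, let $\xi_{p,a}(u)$ be the indicator of $u\equiv a\pmod p$. These primes are $O(N^2)$, and their product $\Pi$ is at least $2^N$.

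By the Chinese remainder theorem, $u$ is the remainder modulo $\Pi$ of $\sum c_{p,a}\xi_{p,a}(u)$, for suitable constants $0\le c_{p,a}<\Pi$. This sum is less than $N\Pi$, so the remainder can be found by $N$ parallel comparisons. By (F2), each bit of $F(u)$ is computed from the $\xi_{p,a}$ in depth $D'=D+O(\log N)$.

*Step 2: rotations.* Consider products of constant rotations and *letters* $Z(\pi\xi_{p,a})$. Say that such a product represents a bit $\alpha$ if it equals $Z(\pi\alpha)$. Multiplying it by $Z(\pi)$ represents the negation.

Suppose two products represent $\alpha$ and $\alpha'$. Conjugate them into rotations $R,R'$ about the axes $e_1$ and $e_1+e_2$. Then $(RR')^2=Z(\pi\alpha\alpha')$, because two half-turns about these axes compose to a quarter-turn about $e_3$. Thus the $i$-th bit $F_i$ of $F$ is represented by a product $V_i$ with at most $4^{D'}$ letters.

Moreover, $V_iY(-\theta)V_iY(\theta)=Y(2\theta F_i)$. Put $\mu=2^{-2N-4}$ and multiply these products over $i$, taking $2\theta=\mu2^i$. We obtain
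$$
O_TZ(\pi\xi^{(T)})\cdots O_1Z(\pi\xi^{(1)})O_0=Y(\mu F(u)),
$$
where $T\le2N4^{D'}$ and each $\xi^{(j)}$ is one of the residue bits. We may assume $T\ge1$.

*Step 3: reading the letters from one number.* Let $b=2N+\lceil\log_2T\rceil+12$, and define
$$
y(u)=\pi\sum_{j=1}^T2^{-bj}\xi^{(j)}(u),\qquad
\phi(y)=e_1^\top O_TZ(2^{bT}y)\cdots O_1Z(2^by)O_0e_3 .
$$
By Lemma A.1, $\phi$ is a geometric edge with $bT+1$ repetitions. Modulo $2\pi$, the angle $2^{bj}y(u)$ is within $2\pi2^{-b}$ of $\pi\xi^{(j)}(u)$. So for every real $\tilde y$,
$$
|\phi(\tilde y)-\sin(\mu F(u))|\le2\pi T2^{-b}+2^{bT+1}|\tilde y-y(u)|. \tag{A.1}
$$

*Step 4: producing that number.* For integer $u$,
$$
\xi_{p,a}(u)=\frac1p\sum_{j=0}^{p-1}\cos\frac{2\pi j(u-a)}p .
$$
Therefore
$$
y(u)=\sum_{l=1}^{T'}c_l\cos(2\pi\alpha_lu+\beta_l),
$$
with $T'=O(TN^2)$, $\alpha_l\in[0,1)$ and $\sum|c_l|\le\pi$.

Let $b'=bT+3N+16$, let $\tilde\alpha_l$ be $\alpha_l$ truncated to $b'$ binary digits, and put
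$$
\gamma=2\pi\sum_{l=1}^{T'}\tilde\alpha_l2^{-b'l}.
$$
In $2^{b'l}\gamma u$, the terms with index below $l$ are multiples of $2\pi$, since $u$ is an integer. Modulo $2\pi$, this angle is therefore within $4\pi2^{N-b'}$ of $2\pi\alpha_lu$. So the lacunary sum
$$
\tilde y(u)=\sum_lc_l\cos(2^{b'l}\gamma u+\beta_l)
$$
is within $2^{N+6-b'}$ of $y(u)$.

By (A.1), $\phi(\tilde y(u))$ is within $\mu/16$ of $\sin(\mu F(u))$. Also $|\mu^{-1}\sin\sin(\mu F)-F|\le\mu^2F^3\le1/16$. Hence
$$
\bigl|\mu^{-1}\sin\phi(\tilde y(u))-F(u)\bigr|\le\tfrac18 .
$$
The first term is computable at scale $O(b'T')$ by Lemma A.3(a). Rounding it by Lemma A.3(c) gives $F(u)$. ∎

**Lemma A.5 (Memory).** *There is a constant $C_0$ such that every table $\mathsf T:\{0,\dots,K-1\}\to\{0,\dots,2^n-1\}$, with $n\ge2$ and $K\le2^n$, is computable at every scale $B\ge\sqrt{Kn}+n^{C_0}$.*

*Proof.* We first compute $e\mapsto2^{-e}$ on the integers $0\le e<4B$. Let $k$ be a power of two with $2\sqrt B\le k<4\sqrt B$, and write $e=ke_1+e_0$ with $0\le e_0,e_1<k$. Lemma A.4 computes $e_0$ and $e_1$ at scale $(\log B)^{O(1)}=O(B)$.

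By Lagrange interpolation, $2^{-e_0}$ and $2^{-ke_1}$ are polynomials in $e_0/k$ and $e_1/k$ respectively. Their degrees are less than $k$ and their coefficients are at most $k(2k)^k=2^{O(B)}$. Lemma A.3(b) and one multiplication give $2^{-e}$.

Next, let $J$ be a power of two with $B/(2n)<J\le B/n$. Pad the table with zeros and arrange it in $I=\lceil K/J\rceil\le3B$ rows. Encode row $i$ by the integer
$$
R_i=\sum_{j=0}^{J-1}\mathsf T(iJ+j)\,4^{nj}<4^B .
$$
Given an address $iJ+j$, Lemma A.4 computes $i$ and $j$. The first part of the proof then gives $2^{-i}$ and $4^{-nj}$.

To fetch the row, use the lacunary sum
$$
L(y)=\sum_{l=0}^{I-1}a_l\sin(\pi2^{l-1}y).
$$
At $y=2^{-i}$, the terms with $l>i$ vanish and the term with $l=i$ equals $a_i$. So the equations $L(2^{-i})=R_i$ form a triangular system with unit diagonal. Its solution satisfies $|a_i|\le4^B+\sum_{l<i}|a_l|$, and hence $|a_i|\le2^i4^B\le2^{5B}$. Lemma A.3(a) therefore computes $R_i$.

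Finally, for every $j\ge0$ the fractional part of $R_i4^{-nj}$ is at most $(2^n-1)/(4^n-1)\le1/5$. Thus
$$
\mathsf T(iJ+j)=\lfloor R_i4^{-nj}\rceil-4^n\lfloor R_i4^{-n(j+1)}\rceil ,
$$
and Lemma A.3(c) applies to both terms. ∎

### A.3 Proof of Theorem 2.1

Constants here depend only on $t$. Let $k=C_1d^3n$ and $B=\lceil\sqrt H\rceil+(dn2^D)^{C_2}$. Choose the integer $C_1$ large, and then $C_2$ large. In particular $B\ge25k^2$, so Lemma A.3(b) covers all polynomials used below.

**Recovering the input.** Lemma A.2 supplies the inputs $z_p=\sin(x_p-\frac12)$. Put $x_p'=\frac12+A_k(z_p)$. By (4.1), $x'_p\in[0,1]$ and $|x_p'-x_p|\le2^{-k}\le2^{-n-1}$.

**Running the evaluator on shifted grids.** For $q=0,\dots,d$, let
$$
y_{q,p}=2^nx'_p+\frac q{d+1}.
$$
Call $q$ *good* at $x$ if every $y_{q,p}$ is at distance at least $1/(5k)$ from $\frac12+\mathbb Z$. For good $q$, put
$$
u_{q,p}=\min\{\lfloor y_{q,p}\rceil,\,2^n-1\},\qquad V_q=\mathcal E(u_q).
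$$
Then $\|x-2^{-n}u_q\|_\infty\le2^{1-n}$. So $|V_q|\le1$, and $|V_q-f(x)|\le\varepsilon$ if $x\in\Omega$.

On the set where $q$ is good, $V_q$ is computable at scale $O(B)$. The rounding is Lemma A.3(c). Before each Boolean circuit, one affine gate concatenates the rounded inputs and the fetched words into an integer of at most $(d+t)(n+1)$ bits. Lemma A.4 performs the truncation at $2^n-1$ and the circuit, and Lemma A.5 performs each probe.

Fix a program $\widetilde V_q$ that approximates $V_q$ within $2^{-B}$ on this set. To control its values elsewhere, put
$$
v_q=2^{n+2}\sin\bigl(2^{-n-2}\widetilde V_q\bigr).
$$
Then $|v_q|\le2^{n+2}$ everywhere, and $|v_q-V_q|\le2^{-n-3}$ when $q$ is good.

**Suppressing the bad grids.** Define
$$
a_q=\Bigl(1-\frac1d\sum_{p=1}^d\sin^{2k}(\pi y_{q,p})\Bigr)^k\in[0,1].
$$
If $q$ is bad, one term of the inner sum is at least $1-k\pi^2/(25k^2)\ge\frac12$. Hence $a_q\le e^{-k/(2d)}$.

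For each $p$, at most one $q$ puts $y_{q,p}$ at distance less than $1/(2d+2)$ from $\frac12+\mathbb Z$. There are $d+1$ shifts, so some $q$ avoids this for all $p$. That $q$ is good. Each term of its inner sum is at most $e^{-k/(d+1)^2}\le1/(2k)$, so $a_q\ge\frac12$.

Thus $a=\sum_qa_q$ lies in $[\frac12,d+1]$. Put
$$
\chi_q=\frac{a_q}{d+1}\sum_{j=0}^{k-1}\Bigl(1-\frac a{d+1}\Bigr)^j,\qquad F=\sum_{q=0}^d\chi_qv_q .
$$
Summing the geometric series gives
$$
0\le\chi_q\le2a_q,\qquad1-e^{-k/(2d+2)}\le\sum_q\chi_q\le1.
$$
So $F$ differs from a convex combination of the good $v_q$ by $O(d2^ne^{-k/(2d+2)})$. This is at most $2^{-n-3}$ for large $C_1$. It follows that $|F|\le\frac32$ on the cube and $|F-f|\le\varepsilon+2^{-n-2}$ on $\Omega$.

**Compiling.** By (4.1), the function $G=A_k(F/2)$ satisfies $|2\sin G-F|\le2^{-n-2}$. By Lemma A.3 and the composition rule, $G$ is computable from $z$ at scale $O(B)$. Its skeleton depends only on $d$ and $t$, has $O(d^2)$ gates, and has depth bounded in terms of $t$.

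Choose a program within $2^{-B}$ of $G$ and apply Lemma A.2. The resulting geometric QKAN has $O(B)$ repetitions, and its error on $\Omega$ is at most
$$
\varepsilon+2^{-n-1}+3\cdot2^{-B}\le\varepsilon+2^{-n}.
$$
Lemma A.1 extends this to every larger $r$. ∎

### A.4 Proofs of Theorem 2.2 and Corollary 2.3

**Theorem 2.2(a).** Constants depend on $d$ and $s$. Let $\varepsilon=2^{-\nu}$ with $\nu$ a large integer. We construct a two-probe evaluator with error $O(\varepsilon)$ and
$$
n=\Theta(\nu),\qquad D=O(\log\nu),\qquad H=O(\varepsilon^{-d/s}).
$$

Put $\delta=(\gamma\nu)^{-s/d}$. If the constant $\gamma$ is small, (F1) gives a $\delta$-net $\mathcal N\subset\mathcal H^s_d$ with at most $\varepsilon^{-d/(2s)}$ elements. Let $h$ be the largest power of two with $h^s\delta\le\varepsilon$. Divide the cube into cells of side $h$. Their number is
$$
h^{-d}=O(\varepsilon^{-d/s}/\nu).
$$
On a cell $Q$ with corner $c$, Taylor's theorem gives
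$$
f(c+hz)=P_Q(z)+Ch^sg_Q(z),\qquad z\in[0,1]^d.
$$
Here $P_Q$ has degree less than $s$ and bounded coefficients, and $g_Q\in\mathcal H^s_d$.

The table has two parts.

1. For each cell, one word holds the coefficients of $P_Q$ to $\nu$ binary places and the index of an element of $\mathcal N$ within $\delta$ of $g_Q$.
2. For each $g\in\mathcal N$ and each point $\tilde z$ of a dyadic grid with mesh of order $\delta^{1/\min(s,1)}$, one word holds $Ch^sg(\tilde z)$ to $\nu$ binary places.

The second part has $\varepsilon^{-d/(2s)}\nu^{O(1)}$ words, so the first part dominates. Take $n$ to be a large constant multiple of $\nu$. Then every record and every address fits in a word, and $H=O(\varepsilon^{-d/s})$.

On input $u$, write $2^{-n}u=c+hz$. The first probe fetches the record of the cell. The second fetches the value of the indicated net element at the grid point obtained by truncating $z$. The last circuit adds this value to $P_Q(z)$ and rounds the result into the output range.

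The net and the grid each contribute an error $O(h^s\delta)=O(\varepsilon)$. Rounding, and replacing $x$ by $2^{-n}u$, also contribute $O(\varepsilon)$. Each circuit performs boundedly many arithmetic operations on $O(\nu)$-bit numbers, so $D=O(\log\nu)$ by (F2).

Theorem 2.1 now gives error $O(\varepsilon)$ with
$$
r=O\bigl(\varepsilon^{-d/(2s)}+\nu^{O(1)}\bigr)=O(\varepsilon^{-d/(2s)}).
$$
This proves the claim for large $r$. For bounded $r$, the zero network suffices. ∎

**Theorem 2.2(b).** Constants may now also depend on the shape. Parameterize the unitaries by Euler angles and reduce phases modulo $2\pi$. The network has $O(r)$ parameters, each in an interval of length $O(\Lambda)$.

All node values are at most $(r\Lambda)^{O(1)}$. On this range, every edge is $(r\Lambda)^{O(1)}$-Lipschitz jointly in its input and its parameters. The map from parameters to $C([0,1]^d)$ is therefore $(r\Lambda)^{O(1)}$-Lipschitz. So the set of network functions has an $\varepsilon$-net whose size has logarithm $O(r\log(r\Lambda/\varepsilon))$.

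If every $f\in\mathcal H^s_d$ is within $\varepsilon$ of a network and $\varepsilon$ is small, then (F1) gives
$$
\varepsilon^{-d/s}\le Cr\log(r\Lambda/\varepsilon).
$$
For $\varepsilon=(Mr\log(r\Lambda))^{-s/d}$, this implies $M\le C'(1+\log M)$. That fails for a sufficiently large constant $M$. ∎

**Corollary 2.3.** Replace every hidden value $z$ by $\frac12+\delta z$, absorbing these affine changes into the adjacent edges. For small $\delta$, all hidden values lie in $[\frac14,\frac34]$. For some integer $M$, each edge function restricted to $[0,1]$ is $M$ times a member of $\mathcal H_1^{k+1}$.

Replace each edge by $M$ parallel copies of the network given by Theorem 2.2(a) for that member. Identify their output nodes with the node at the end of the edge. All these networks have the same depth, so the result is a geometric QKAN of fixed shape.

Each edge is reproduced within $O(r^{-2(k+1)})$ on $[0,1]$, and the original edges are Lipschitz. For large $r$, induction over the layers shows that the perturbed hidden values remain in $[0,1]$ and that the output error has the same order. ∎

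### A.5 Proof of Theorem 2.4

**Part (a).** Divide the cube into finitely many equal dyadic cells. Make them small enough that on each cell
$$
f(c+hz)=\sum_\alpha a_\alpha z^\alpha,\qquad|a_\alpha|\le C4^{-|\alpha|},\qquad z\in[0,1]^d .
$$
For accuracy $2^{-\nu}$ it suffices to keep the terms of degree $O(\nu)$, with coefficients and inputs of $O(\nu)$ bits. There are $O(\nu^d)$ terms, each a product of $O(\nu)$ numbers. By (F2), selecting the cell and evaluating the sum takes depth $O(\log\nu)$.

This gives an evaluator with $n=\Theta(\nu)$ and $D=O(\log\nu)$, whose probes go to a one-word table. Theorem 2.1 gives $r=\nu^{O(1)}$. ∎

**Part (b).** Let $E$ be the number of edges, and put $m=2E$. Write $Jg(x)$ for the vector of the $(m+1)(m+2)/2$ partial derivatives of $g$ of order at most $m$. The constants $A,C,c$ depend only on $f$ and the shape, and may change from line to line.

*A common differential equation.* Suppose first that all edges are smooth. By the chain rule, each entry of $Jg(x)$ is a fixed integer polynomial in $E(m+1)$ numbers. These numbers are the derivatives of orders $0,\dots,m$ of the edges at their inputs. There are more polynomials than variables, so they are algebraically dependent. Hence there is a nonzero rational polynomial $P$, depending only on the shape, with
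$$
P(Jg(x))=0. \tag{A.2}
$$

In case (i), equation (A.2) holds almost everywhere. To see this, choose one polynomial piece for each edge in all possible ways. This gives finitely many candidate polynomials for each node. Discard the null set on which a nonconstant candidate takes a knot value. Near any remaining point, induction over the layers shows that $g$ agrees with a network of the same shape with polynomial edges.

By hypothesis, $P(Jf)$ is not identically zero. So it is bounded away from zero on a closed disc $\Delta$ inside the open square. By continuity of $P$, we have $\|Jg-Jf\|\ge c$ almost everywhere on $\Delta$.

Fix $m+1$ pairwise non-parallel unit vectors. The derivatives of order at most $m$ along these vectors determine $Jg$ linearly. So for almost every $x\in\Delta$, one of these vectors $v$ and some $0\le j\le m$ satisfy
$$
|\partial_v^j(g-f)(x)|\ge c. \tag{A.3}
$$

Now suppose $\|g-f\|_\infty\le h^{m+1}$ with $h>0$. It suffices to prove $K^Ah\ge c$. We may assume that $h$ is less than the distance from $\Delta$ to the boundary of the square.

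*Case (ii).* The derivatives of orders $1,\dots,m+1$ of every edge are bounded on $\mathbb R$ by $K^A$. The same then holds for $g$. Take a point $x$ satisfying (A.3), and a segment of length $h$ through $x$ in direction $v$. On this segment, the degree-$m$ Taylor polynomial of $g-f$ at $x$ is bounded by $CK^Ah^{m+1}$. By (F4), the left side of (A.3) is at most $CK^Ah$, as required.

*Case (i).* On any line, $g$ is piecewise polynomial with at most $K^A$ pieces of degree at most $K^A$. This follows by induction over the layers, because a nonconstant polynomial takes each knot value at most as many times as its degree.

Intersect the pieces with the square. By Fubini's theorem, the points lying in a piece of length at most $h$, for at least one of the chosen directions, have measure at most $CK^Ah$. If this bound is at least the area of $\Delta$, we are done.

Otherwise, some $x\in\Delta$ satisfies (A.3) and lies on a segment of length $h$, in the corresponding direction $v$, on which $g$ is a polynomial. Let $p$ be the degree-$m$ Taylor polynomial of $f$ at $x$ along this segment. Then $g-p$ has degree at most $K^A$ and is bounded by $Ch^{m+1}$. Applying (F4) $j$ times gives
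$$
c\le|\partial_v^j(g-p)(x)|\le C\,(2K^{2A}/h)^j\,h^{m+1}\le C'K^{2Am}h .
$$
In both cases $h\ge cK^{-A}$, which proves the theorem. ∎
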